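\documentclass[9pt,technote]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Rate-Cost Tradeoffs in Nonlinear Control\\ over Shared Noisy Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider finite-horizon control of an arbitrary stochastic plant with bounded stage cost over a discrete memoryless channel with output feedback. The channel also carries delay-tolerant data, and the control loop is charged the data throughput that it displaces. As the number of channel uses per stage grows, this charge exceeds the minimum directed information $F$ by at most $\log(F+3.4)+2$ bits on every channel of positive capacity. We determine exactly which channels need the logarithm. If two input letters that meet the Kuhn--Tucker condition for capacity with equality have distinct output laws with nested supports, the gap is bounded by a constant of the channel. On every other channel, including the noiseless one, the worst-case gap is $\log F+O(1)$. For finite action sets and a fixed tolerance in cost and rate, a number of channel uses per stage that is polylogarithmic in the horizon and the number of actions suffices. The main tool is a simulation protocol in which the channel noise does part of the sampling.
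\end{abstract}

\section{Introduction}

A sensor that reports to a remote controller seldom has an error-free link, and seldom has the link to itself. A vehicle, for example, sends its state over the radio that also carries its video and its logs. The state must arrive within one sampling period, while the other traffic can wait. How much of the capacity of the link does the control loop take away?

For a noiseless link, Atay, Chandrasekaran, and Kostina~\cite{ACK} answered this question for arbitrary plants. Let $R_n(D)$ be the least expected codeword length per stage at which average cost $D$ can be attained over $n$ stages, and let $F_n(D)$ be the least directed information per stage of a policy with that cost. They proved
\begin{equation}\label{eq:ack}
 F_n(D)\le R_n(D)\le F_n(D)+\log\bigl(F_n(D)+3.4\bigr)+2+\tfrac1n .
\end{equation}
The logarithm comes from the strong functional representation lemma (SFRL), from which it cannot be removed~\cite{LiElGamal,Li2026}.

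Directed information remains a lower bound when the link is noisy, and Kostina and Hassibi~\cite{KH} posed the problem of how nearly it can then be met. There is good reason to expect a larger gap than in~\eqref{eq:ack}. States cannot be coded over long blocks, and an action based on a decoding error cannot be taken back. For some plants the number of channel uses that must be reserved in each stage grows without bound with the horizon, although $F_n(D)\le1$ (Section~\ref{sec:failure}).

We study this problem for a link that has output feedback and is shared with data. The expected length in~\eqref{eq:ack} counts the bits withheld from other traffic, and we keep that meaning by charging the loop for the throughput it displaces. Under this accounting, the bound~\eqref{eq:ack} extends to every discrete memoryless channel of positive capacity, for all plants with bounded cost. More surprisingly, on many noisy channels the logarithm disappears, so that a noisy link can be cheaper for the loop than a noiseless one by an arbitrarily large number of bits. We characterize the channels on which this happens.

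\subsection{Information measures}

We write $[n]=\{1,\dots,n\}$ and $X_{[n]}=(X_1,\dots,X_n)$. Logarithms are binary, $\log^+x=\max\{0,\log x\}$, and $\KL(P\|Q)$ is relative entropy. Directed information~\cite{Massey} is
\begin{equation*}
 I(X_{[n]}\to U_{[n]})=\sum_{t=1}^n I(X_{[t]};U_t\mid U_{[t-1]}).
\end{equation*}
If $f=dP/dQ$, then $x\log(1/x)\le0.54$ gives
\begin{equation}\label{eq:logplus}
 \int\log^+\!f\,dP\le\KL(P\|Q)+0.54 .
\end{equation}

Throughout, $W$ is a discrete memoryless channel with finite alphabets $\mc A$ and $\mc Y$, rows $W_a=W(\cdot\,|a)$, and capacity $C>0$. Outputs that never occur are discarded. Fix a capacity-achieving input law $p^*$. Its output law $W_*$ is positive and does not depend on the choice of $p^*$. By the Kuhn--Tucker conditions~\cite[Sec.~4.5]{Gallager}, the \emph{slack}
\begin{equation*}
 \sigma(a)=C-\KL(W_a\|W_*)
\end{equation*}
is nonnegative and vanishes on the support of $p^*$. We call $a$ \emph{tight} if $\sigma(a)=0$.

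A \emph{nested pair} consists of tight letters $a_0,a_1$ such that $W_{a_1}\ne W_{a_0}$ and every output possible under $a_1$ is possible under $a_0$. For such a pair we set
\begin{equation*}
 d_1=\KL(W_{a_1}\|W_{a_0}),\qquad
 \lambda=\max_{y:\,W_{a_1}(y)>0}\log\frac{W_{a_1}(y)}{W_{a_0}(y)} .
\end{equation*}
Both numbers are positive and finite. Constants denoted by $\kappa$, $\kappa_i$, or $O(\cdot)$ depend only on $W$.

\subsection{System model and problem formulation}

The plant is that of~\cite{ACK}. It has standard Borel state and action alphabets $\mc X,\mc U$ and arbitrary kernels $P_{X_t\mid X_{[t-1]},U_{[t-1]}}$, $t\in[n]$. We assume that the measurable stage cost is bounded, and scale it so that $0\le c(x,u)\le1$. The benchmark is
\begin{equation*}
 F_n(D)=\inf\Bigl\{\tfrac1nI(X_{[n]}\to U_{[n]}):\ \tfrac1n\sum_{t=1}^n\EE[c(X_t,U_t)]\le D\Bigr\},
\end{equation*}
where the infimum is over causal policies $\{P_{U_t\mid X_{[t]},U_{[t-1]}}\}$. The function $F_n$ is convex, because the underlying program is~\cite{ACK}. It is therefore continuous above $D_{\min}=\inf\{D:F_n(D)<\infty\}$.

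Control has a deadline in every stage, whereas data may be coded over many runs of the control task. A \emph{code for $N$ runs} operates as follows. The plant is run $N$ times in succession, each time for $n$ stages and with independent noise. The encoder holds an independent message $M$, uniform on $\lceil2^{NnR}\rceil$ values. In each stage it observes the state and then uses the channel exactly $m$ times. Each input may depend on $M$, on the states so far, and on all earlier outputs. At the end of the stage the controller chooses the action from the outputs so far. The message is decoded after the last run. Private and shared randomization are allowed, although our codes will need neither.

A rate $R\ge0$ is \emph{achievable at cost $D$} if there are codes whose error probability tends to zero as $N\to\infty$ and whose expected cost, averaged over the $Nn$ stages, is at most $D$. The \emph{displaced throughput}, in bits per stage, is
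\begin{equation*}
 L_{n,m}(D)=mC-\sup\{R:R\text{ is achievable at cost }D\},
\end{equation*}
with value $\infty$ if no rate is achievable. An additional channel use can always carry data at rate $C$, so $L_{n,m}(D)$ is nonincreasing in $m$. We write $L_n(D)$ for its limit as $m\to\infty$.

\subsection{Contributions}

For every plant with bounded cost, every $D>D_{\min}$, and every channel of positive capacity, we prove
\begin{equation}\label{eq:main-a}
 F_n(D)\le L_n(D)\le F_n(D)+\log\bigl(F_n(D)+3.4\bigr)+2 .
\end{equation}
Our main result is that, if the channel has a nested pair, then also
\begin{equation}\label{eq:main-b}
 L_n(D)\le F_n(D)+\log(1+\lambda)+8 .
\end{equation}
The gap in~\eqref{eq:main-b} does not depend on the plant, its dimension, the horizon, or the cost level. Every channel with positive entries has a nested pair. Conversely, we show that on every channel without one, some plants have a gap of $\log F_n(D)-O(1)$ with $F_n(D)$ arbitrarily large. The worst-case gap is thus determined up to an additive constant for all discrete memoryless channels of positive capacity. On the binary symmetric channel we also locate the transition between the two behaviors.

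The upper bounds are proved in a nonasymptotic form, with an explicit polynomial bound on $m$. We have not optimized the constants, and~\eqref{eq:main-b} improves on~\eqref{eq:main-a} only when $F_n(D)$ is large. The constructions rely on feedback, on the presence of data, and on bounded cost. They do not settle the problem of~\cite{KH} for a dedicated link or for quadratic cost on an unbounded state space.

\subsection{Related work}

\paragraph*{Control over noisy channels}
A scalar linear Gaussian plant meets the directed-information bound over a scalar Gaussian channel~\cite{TSM,KH}, because the plant and the channel are matched. For unstable plants, Sahai and Mitter~\cite{SahaiMitter} showed that moment stability depends on reliability as well as on capacity. Beyond linear plants, the closest result is~\eqref{eq:ack}. We follow its proof in realizing a policy one stage at a time. Its authors have since evaluated the infinite-horizon benchmark for static plants~\cite{STIC}.

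\paragraph*{Feedback and mixed traffic}
For a block of $k$ memoryless source samples, Kostina, Polyanskiy, and Verd\'u~\cite{KPV} showed under regularity conditions that variable-length feedback codes attain average distortion $d$ with $(kR(d)+O(\log k))/C$ expected channel uses. Borade, Nakibo\u{g}lu, and Zheng~\cite{BNZ} showed that feedback lets a few special bits be strongly protected while the overall rate approaches capacity. Lemma~\ref{lem:mux} is in the same spirit, but it accounts for the lost throughput to within $\eps$ bits. Its one-bit subroutine is a form of posterior matching~\cite{SF}.

\paragraph*{Functional representation lemmas}
One-shot simulation of a kernel with $I+O(\log(I+2))$ noiseless bits, where $I$ is its mutual information, is due to Harsha et al.~\cite{Harsha}. Sharper bounds are in~\cite{LiElGamal,Li2025,Li2026}. We start from the Poisson construction of Li and El Gamal~\cite{LiElGamal}. Braverman and Mao~\cite{BM} used random walks over a feedback channel with adjustable noise to simulate protocols, with energy within a constant \emph{factor} of the information cost. We need an additive guarantee on a fixed channel. Pricing a pulse by its divergence from an idle letter goes back to Verd\'u~\cite{Verdu}. Sparse pulses, and the role of absolute continuity in hiding them, are familiar from covert communication~\cite{Bloch,WWZ}. To our knowledge, the use of channel noise to remove the logarithmic term on a finite channel, and the resulting classification of channels, are new.

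\section{Nonasymptotic Rate-Cost Bounds}

\subsection{Converse and achievability bounds}

\begin{proposition}[Converse]\label{prop:conv}
For all $n$, $m$, and $D$, we have $L_{n,m}(D)\ge F_n(D)$.
\end{proposition}

For achievability we first work with an idealized link. In a \emph{query scheme}, the terminals share a random variable $Z$, independent of the plant, and in each stage the encoder submits a sequence of bits $B$. Each bit goes through one of two kinds of query, and both terminals see the answer.
\begin{itemize}
\item A \emph{clean query} returns $B$. Its price is $1$.
\item A \emph{noisy query}, available only if $W$ has a nested pair, returns a fresh sample from $W_{a_B}$. Its price is $d_1$ if $B=1$, which we call a \emph{pulse}, and $0$ if $B=0$.
\end{itemize}
The submitted bits are functions of the states so far, of $Z$, and of the earlier answers. The kind of each query, the end of the stage, and the action are functions of $Z$ and the answers alone. The price of a scheme is its expected total price divided by $n$. The first lemma turns price into displaced throughput.

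\begin{lemma}[Multiplexing]\label{lem:mux}
Suppose a query scheme makes at most $q\ge1$ queries per stage and has average cost at most $D$ and price at most $P_0$. If $0<\eps\le\frac12$ and $m\ge\kappa_1\bigl(q^2/\eps+q\log^2(nq/\eps)\bigr)$, then $L_{n,m}(D+\eps)\le P_0+\eps$.
\end{lemma}

The second lemma takes the place of the SFRL. Its overhead does not grow with the divergence.

\begin{lemma}[Simulation with noisy queries]\label{lem:sim}
Suppose $W$ has a nested pair. Let $K\ge1$, and let $Q$ be a law on $\mc U$ known to both terminals. There is a one-stage protocol with at most $\kappa_2K^5$ queries that either outputs an action $\hat U$ or publicly aborts, and has the following properties. For every law $P\ll Q$ known only to the encoder, with $f=dP/dQ$,
\begin{itemize}
\item[(i)] $\PP(\text{no abort},\,\hat U\in E)\le P(E)$ for all measurable $E$;
\item[(ii)] $\PP(\text{abort})\le P(f>2^K)+2^{-K}$;
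\item[(iii)] the expected price is at most $\KL(P\|Q)+\log(1+\lambda)+7.4$.
\end{itemize}
\end{lemma}

\begin{theorem}[Achievability]\label{thm:ach}
Let $0\le c\le1$, $F_n(D)<\infty$, and $0<\eps\le\frac12$. Put
\begin{equation*}
 \Lambda=\min\Bigl\{\log\frac{n|\mc U|}{\eps},\ \frac{n(F_n(D)+1)}{\eps}\Bigr\},
\end{equation*}
where $|\mc U|=\infty$ is allowed, and let $m\ge\kappa\Lambda^{10}/\eps$.
\begin{itemize}
\item[(a)] On every channel of positive capacity,
\[ L_{n,m}(D+\eps)\le F_n(D)+\log\bigl(F_n(D)+3.4\bigr)+2+\eps . \]
\item[(b)] If the channel has a nested pair, then
\[ L_{n,m}(D+\eps)\le F_n(D)+\log(1+\lambda)+8 . \]
\end{itemize}
\end{theorem}

For $D>D_{\min}$, apply Theorem~\ref{thm:ach} at $D-\eps$ and let $\eps\downarrow0$. Together with Proposition~\ref{prop:conv} and the continuity of $F_n$, this gives~\eqref{eq:main-a} and~\eqref{eq:main-b}.

\subsection{Which channels need the logarithm}

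For $F\ge1$, define the worst-case gap of the channel by
\begin{equation*}
 G_W(F)=\sup\bigl\{L_n(D)-F_n(D)\bigr\},
\end{equation*}
where the supremum is over all horizons, all plants with bounded cost, and all $D>D_{\min}$ with $F_n(D)\le F$.

\begin{theorem}[Dichotomy]\label{thm:dich}
Let $C>0$ and $F\ge1$.
\begin{itemize}
\item[(a)] If $W$ has a nested pair, then $0<G_W(F)\le\log(1+\lambda)+8$.
\item[(b)] If $W$ has no nested pair, then $|G_W(F)-\log F|\le\kappa_3$.
\item[(c)] If $W$ is binary symmetric with crossover probability $p\in[0,\frac12)$, and $\lambda_p=\log\frac{1-p}{p}\in(0,\infty]$, then
\[ \bigl|G_W(F)-\log\bigl(1+\min\{F,\lambda_p\}\bigr)\bigr|\le11 . \]
\end{itemize}
\end{theorem}

The lower bounds use finite alphabets and $n=1$, and they hold for every $m$. All proofs are in Section~\ref{sec:proofs}.

\section{Special Cases and Examples}

\subsection{Some channels}

Since $C>0$, the support of $p^*$ contains two letters with different rows. If all entries of $W$ are positive, these letters form a nested pair. The Z-channel also has one, with $a_0$ its noisy letter. The noiseless binary channel and the binary erasure channel have none.

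The occurrence of undetected errors is not sufficient. Consider a binary channel that, with probability $\frac12$, delivers its input together with a flag certifying it, and otherwise acts as a binary symmetric channel. Neither row has support inside that of the other, so its worst-case gap is $\log F+O(1)$.

\subsection{Sequential (causal) source coding}\label{sec:prefix}

If the actions do not affect the states, the problem is zero-delay source coding under a bounded distortion measure. For a source with $k$ independent, identically distributed coordinates and a per-coordinate distortion constraint, $F_n(D)$ is proportional to $k$, and the remainder in~\eqref{eq:ack} grows like $\log k$. By~\eqref{eq:main-b}, the remainder on a channel with a nested pair is bounded in $k$.

The following \emph{prefix source} shows how noise helps. Let $n=1$. Draw a length $|X|$ uniformly from $[\ell]$, and let $X$ be a uniform binary string of that length. The action is a string $U\in\{0,1\}^\ell$. The cost is $0$ if $X$ is a prefix of $U$, and $1$ otherwise. Padding $X$ with fair bits has zero cost and mutual information $\EE|X|$. Hence, for all $D\ge0$,
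\begin{equation}\label{eq:prefix}
 F_1(D)\le\EE|X|\le\ell,\qquad H(X)=\EE|X|+\log\ell .
\end{equation}
The padded string says nothing about the length of $X$. A noiseless description cannot hide this length, and it wastes about $\log\ell$ bits in revealing it.

On a noisy channel, the encoder can stay idle until the noise happens to favor an acceptable action, and then supply only the evidence that is still missing. The receiver cannot tell where the work of the noise ended and that of the encoder began. Lemma~\ref{lem:sim} carries this out for arbitrary kernels.

\subsection{A plant with irreversible failures}\label{sec:failure}

Let the state consist of a fresh fair bit and a failure flag. The flag is initially $0$, and it becomes $1$ permanently once the binary action differs from the current bit. The cost equals the flag, so $F_n(0)\le1$.

Suppose all entries of $W$ are at least $w>0$. Any fixed block of $m$ outputs then has probability at least $w^m$ under both values of the bit. Each stage therefore fails with conditional probability at least $w^m/2$, and the average cost is at least $1-2/(nw^m)$. Cost $\frac12$ requires
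\begin{equation*}
 m\ge\log(n/4)\big/\log(1/w).
\end{equation*}
Thus $m$ must grow with the horizon in Theorem~\ref{thm:ach}, and reserving a fixed set of channel uses for control would forfeit at least order $\log n$ bits per stage. In contrast, Theorem~\ref{thm:ach}(a) gives $L_{n,m}(\frac12)<6$ with $m$ of order $\log^{10}(4n)$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:conv}}

Take a code for $N$ runs with cost at most $D$. Collect all of its randomization in a variable $Z$, so that both terminals are deterministic given $Z$. Represent the states of run $k$ as $X_t=\phi_t(X_{[t-1]},U_{[t-1]},\Theta_{k,t})$ with independent uniform variables $\Theta_{k,t}$, and write $\Theta_k=(\Theta_{k,t})_{t\in[n]}$. Let $A_j$ and $Y_j$, $j\in[Nnm]$, be the channel inputs and outputs. The channel is memoryless, so
\begin{align*}
 I(M;Y_j\mid Y_{[j-1]},Z)&=I(A_j;Y_j\mid Y_{[j-1]},Z)\\
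 &\quad-I(A_j;Y_j\mid Y_{[j-1]},Z,M).
\end{align*}
The first term on the right is at most $\EE[\KL(W_{A_j}\|W_*)]=C-\EE[\sigma(A_j)]$.

Let $\Xi_k$ consist of $M$, $Z$, and the plant noises and channel outputs of the runs before run $k$. For $j$ in run $k$, data processing bounds the second term below by $I(\Theta_k;Y_j\mid Y_{[j-1]},\Xi_k)$. These terms sum to $I(\Theta_k;\mathbf Y_k\mid\Xi_k)$, where $\mathbf Y_k$ is the output of run $k$.

Now choose $k$ uniformly at random, set $\Xi=(k,\Xi_k)$, and drop the index $k$. Summing over $j$ and applying Fano's inequality as $N\to\infty$ gives
\begin{equation}\label{eq:conv}
 nL_{n,m}(D)\ge\inf\Bigl\{I(\Theta;\mathbf Y\mid\Xi)+\sum_{j=1}^{nm}\EE[\sigma(A_j)]\Bigr\}.
\end{equation}
The infimum is over single-run strategies of cost at most $D$ that are deterministic given a variable $\Xi$, independent of the plant and channel noise of the run.

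For such a strategy, $U_{[n]}$ is a function of $(\mathbf Y,\Xi)$, and $X_{[t]}$ is a function of $(\Theta,U_{[t-1]})$. Therefore
\begin{equation*}
 I(\Theta;\mathbf Y\mid\Xi)\ge I(\Theta;U_{[n]})\ge\sum_{t=1}^nI(X_{[t]};U_t\mid U_{[t-1]}).
\end{equation*}
The joint law of the states and actions has the prescribed plant kernels, so it is the law of a causal policy. The last sum is thus at least $nF_n(D)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:mux}}

In one run, give the encoder a collection $V$ of independent uniform variables, independent of $Z$ and the plant. It makes each random choice below as a function of a fresh component of $V$. In Step~4, $V$ will become a data codeword. The \emph{public past} means $Z$ together with the earlier channel outputs of the run.

\smallskip
\emph{Step 1: Sending a bit without changing the output law.}
Choose $b_0,b_1$ in the support of $p^*$ with $W_{b_0}\ne W_{b_1}$, and let $\zeta=\min\{p^*(b_0),p^*(b_1)\}$. To send a bit $S$, the encoder uses the channel $g$ times. Before each use, let $\pi$ be the conditional probability that $S=1$ given the public past, under the joint law constructed so far. The input is drawn from
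\begin{equation*}
 p^*+\zeta(S-\pi)(\delta_{b_1}-\delta_{b_0}),
\end{equation*}
where $\delta_b$ is a point mass. This is a probability law on tight letters. Its average over $S$ is $p^*$, so the output has law $W_*$ given the public past.

The output laws for $S=0$ and $S=1$ differ by the fixed nonzero vector $\zeta(W_{b_1}-W_{b_0})$. Their Bhattacharyya coefficient is therefore at most some $\beta=\beta(W)<1$. By Bayes' rule, each use multiplies $\EE\sqrt{\pi(1-\pi)}$ by a factor of at most $\beta$. The maximum a posteriori estimate of $S$ thus errs with probability at most $\beta^g$.

\smallskip
\emph{Step 2: Implementing the queries.}
Let $w_*=\min_yW_*(y)$, and let $h$ be the smallest power of two with $h\ge4q/(\eps w_*)$. Let $\bar d\ge1$ be the largest price of a query. Take the least $g$ with
\begin{equation}\label{eq:g}
 nq(\log h)\beta^g\le\eps/(2q\bar d).
\end{equation}
Each stage contains $q$ frames of $h+g\log h$ uses. Since $g=O(\log(nq/\eps))$, the frames fit into $m$ uses if $\kappa_1$ is large enough. A frame carries at most one query.

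For a clean query, $B$ is sent by Step~1. For a noisy query, the encoder draws a uniform position $T\in[h]$. In the first $h$ uses it sends $a_B$ at position $T$ and independent $p^*$-distributed letters elsewhere. It then sends the $\log h$ bits of $T$ by Step~1. The answer is the output at the decoded position. All remaining channel uses carry independent $p^*$-distributed letters.

By feedback, both terminals know the decoded answers, and they run the query scheme on them. The scheme is extended arbitrarily to impossible answers, subject to the limit of $q$ queries.

Couple this system to the ideal one by using the same $Z$ and plant noise, and by using the ideal answer to each noisy query as the output at position $T$. The two systems agree until some bit is decoded wrongly. By~\eqref{eq:g}, this happens with probability at most $\eps/(2q\bar d)$. The real system therefore has average cost at most $D+\eps/2$ and price at most $P_0+\eps/2$.

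\smallskip
\emph{Step 3: Information carried about $V$.}
Fix a frame and condition on the public past at its start. Let $m'$ be its length and $\mathbf Y$ its output, and put $B=0$ if it carries no query. Its inputs are tight, and they are determined by $V$, $B$, and the outputs so far. Hence $I(V,B;\mathbf Y)=m'C-\KL(P_{\mathbf Y}\|W_*^{\otimes m'})$, which gives
\begin{equation}\label{eq:frame}
 I(V;\mathbf Y)=m'C-\KL(P_{\mathbf Y}\|W_*^{\otimes m'})-I(B;\mathbf Y\mid V).
\end{equation}

By Step~1, only the first $h$ uses of a noisy frame contribute to the divergence. Their likelihood ratio with respect to $W_*^{\otimes h}$ is $h^{-1}\sum_{i\le h}\overline W(Y_i)/W_*(Y_i)$, where $\overline W=\EE[W_{a_B}]$. Under $W_*^{\otimes h}$ this ratio has variance at most $1/(hw_*)$. The divergence is therefore at most $\log(1+1/(hw_*))\le\eps/(2q)$.

The last term of~\eqref{eq:frame} is at most $1$ for a clean query. For a noisy query, compare the law of $\mathbf Y$ given $(V,B)$ with the law obtained by setting $B=0$. The two input rules differ only at position $T$, so the term is at most $d_1\PP(B=1)$. In both cases it is at most the expected price of the query.

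Each use outside the frames contributes $C$. By the chain rule, the whole output $\mathbf Y_{\rm run}$ of the run satisfies
\begin{equation}\label{eq:throughput}
 I(V;\mathbf Y_{\rm run},Z)\ge n(mC-P_0-\eps).
\end{equation}

\smallskip
\emph{Step 4: Coding the data.}
Over independent runs, with independent copies of $Z$, the map $V\mapsto(\mathbf Y_{\rm run},Z)$ is a memoryless channel. Draw a codebook whose entries are independent copies of $V$. By the random coding theorem, every rate $R$ with $nR$ below the left side of~\eqref{eq:throughput} has vanishing average error probability.

Averaged over the codebook, the control cost is that of Step~2. By Markov's inequality, the realizations of the codebook and of the copies of $Z$ that give cost at most $D+\eps$ have probability bounded away from zero. For each $N$ we can therefore fix one of them so that the error probability still tends to zero. \hfill$\square$

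\subsection{Proof of Lemma~\ref{lem:sim}}

\emph{Step 1: Candidates and scores.}
Let $\mc Y_0$ be the support of $W_{a_0}$. It contains every possible answer to a noisy query. Put $\rho=W_{a_1}/W_{a_0}$ on $\mc Y_0$. Then $0\le\rho\le2^\lambda$, and $\rho$ has mean one under $W_{a_0}$. For independent $Y_i\sim W_{a_0}$, let
\begin{equation*}
 \mu_j=\EE\Bigl[\max_{0\le i\le j}\rho(Y_1)\cdots\rho(Y_i)\Bigr],
\end{equation*}
where the empty product is $1$. For every $J$,
\begin{equation}\label{eq:sub}
 \mu_{2J}\le2\mu_J .
\end{equation}
Indeed, let $\Pi$ be the product of the first $J$ factors, and let $\Phi,\Phi'\ge1$ be the maximal partial products of the first and the second $J$ factors. Since $\Phi\ge\Pi$, we have $\max\{\Phi,\Pi\Phi'\}\le\Phi+\Pi(\Phi'-1)$. Taking expectations proves~\eqref{eq:sub}.

Let $J$ and $r$ be integers, to be fixed in Step~3. An \emph{attempt} has $2J$ rounds of $r$ noisy queries each. Its answers form an array $y\in\mc Y_0^{2J\times r}$. For each attempt, the terminals share a fresh Poisson process of \emph{candidates}
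\begin{equation*}
 \xi=(s,u,k_1,\dots,k_{2J})\in(0,\infty)\times\mc U\times[r]^{2J},
\end{equation*}
with intensity $\mu_J^{-1}ds\otimes Q\otimes\mathrm{Unif}$. In round $i$, candidate $\xi$ reads the answer to query $k_i$. Its \emph{score} $s_j$ after round $j$ is defined by
\begin{equation*}
 \Pi_j(\xi,y)=\prod_{i\le j}\rho(y_{i,k_i}),\qquad
 s_j(\xi,y)=\frac{s}{\max_{0\le i\le j}\Pi_i(\xi,y)} .
\end{equation*}
Scores never increase. For a fixed array $y$, the mapping theorem~\cite{LastPenrose} shows that the scores after round $j$ form a Poisson process on $(0,\infty)$, with independent marks $u\sim Q$ and constant rate
\begin{equation*}
 H_j(y)=\mu_J^{-1}\,r^{-2J}\!\!\sum_{k_1,\dots,k_{2J}}\max_{0\le i\le j}\Pi_i .
\end{equation*}

Give each candidate the final weight
\begin{equation*}
 \omega(\xi,y)=\min\{1,1/s_{2J}\}\,\ind\{s_{2J}\le2^\lambda\}.
\end{equation*}
Almost surely, only finitely many weights are positive. For fixed $y$,
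\begin{equation}\label{eq:weights}
 \EE\Bigl[\sum_\xi\omega(\xi,y)\Bigr]=(1+\lambda\ln2)\,H_{2J}(y).
\end{equation}

\smallskip
\emph{Step 2: The protocol.}
Call $\xi$ \emph{eligible} after round $j$ if $s_j\le f(u)$. The encoder submits zeros until the first round $\tau\in\{0,\dots,J\}$ after which some candidate is eligible. The eligible candidate with the smallest $s_\tau/f(u)$ is the \emph{winner} $\xi^*$, and $u^*$ denotes its action. If no such $\tau$ exists, the encoder submits zeros throughout the attempt.

In each round $j$ with $\tau<j\le2J$ and $s_{j-1}(\xi^*)>2^\lambda$, the encoder sends one pulse, in the query that the winner reads. All other submitted bits are zero.

After round $2J$, one clean query tells whether there was a winner. If there was none, a new attempt begins. After $\lceil K\rceil+2$ attempts without a winner, the protocol aborts.

If there was a winner, let $Y$ be the observed array and let $\Sigma=\sum_{\xi\ne\xi^*}\omega(\xi,Y)$. A second clean query tells whether
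\begin{equation}\label{eq:ok}
 \omega(\xi^*,Y)>0,\quad H_{2J}(Y)\le3,\quad\Sigma\le6(1+\lambda)2^{K+2}.
\end{equation}
If~\eqref{eq:ok} fails, the protocol aborts. Otherwise the encoder names the winner by clean queries, using a Shannon code for the normalized weights, and the output is $u^*$. The codeword has length at most
\begin{equation}\label{eq:length}
 \log^+s_{2J}(\xi^*,Y)+\log(1+\Sigma)+1 .
\end{equation}

\smallskip
\emph{Step 3: Parameters and the law of the winner.}
Generate the answers of an attempt from an array $Y^0$ of independent $W_{a_0}$-samples and a sequence $Y^1_1,\dots,Y^1_{2J}$ of independent $W_{a_1}$-samples. A pulse in round $j$ replaces the corresponding entry of $Y^0$ by $Y^1_j$.

The variables $\log\rho(Y_j^1)$ are bounded and have mean $d_1>0$. By Hoeffding's inequality, we can choose $J=O(K)$ such that
\begin{equation}\label{eq:climb}
 \PP\Bigl(\sum_{j=1}^J\log\rho(Y^1_j)<K\Bigr)\le2^{-K-2}.
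\end{equation}

Call $Y^0$ \emph{typical} if, in every round, the frequency of every $y\in\mc Y_0$ is within a factor $1\pm1/(20J)$ of $W_{a_0}(y)$. By Hoeffding's inequality and a union bound, we can choose $r=O(K^3)$ such that $Y^0$ is atypical with probability at most $2^{-K-3}$. We also require $1/r\le W_{a_0}(y)/(20J)$ for all $y\in\mc Y_0$.

The observed array differs from $Y^0$ in at most one entry per round. Moreover, $\mu_JH_j$ is the expectation that defines $\mu_j$, computed under the empirical laws of the rounds. For typical $Y^0$, \eqref{eq:sub} therefore gives
\begin{equation}\label{eq:H}
 H_J(Y^0)\ge0.95,\qquad H_{2J}(Y)\le2\bigl(1+\tfrac1{10J}\bigr)^{2J}<3 .
\end{equation}

Given $Y^0$, the number of candidates eligible after round $J$ under $Y^0$ is Poisson with mean $H_J(Y^0)\int f\,dQ=H_J(Y^0)$. An attempt has a winner exactly when this number is positive, which has probability at least $\frac{15}{16}(1-e^{-0.95})>\frac12$. The expected number of attempts is thus at most $2$.

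Discard the candidates with $f(u)=0$ and replace $s$ by $s'=s/f(u)$. The resulting Poisson process has intensity $\mu_J^{-1}ds'\otimes P\otimes\mathrm{Unif}$. The existence and the choice of the winner depend only on $Y^0$ and the coordinates $(s',k_1,\dots,k_{2J})$. Hence, given that a winner exists, $u^*$ has law $P$. This proves (i).

\smallskip
\emph{Step 4: The weight of the competitors.}
Consider one attempt. For a point $\xi$ that is eligible after round $J$ under $Y^0$, let $Y^\xi$ be the array that would be observed if $\xi$ were the winner. It depends only on $\xi$, $Y^0$, and $Y^1$. On the event that there is a winner and $H_{2J}(Y)\le3$,
\begin{equation*}
 \Sigma\le\sum_{\xi\text{ eligible}}\ind\{H_{2J}(Y^\xi)\le3\}\sum_{\xi'\ne\xi}\omega(\xi',Y^\xi).
\end{equation*}
Condition on $(Y^0,Y^1)$. The expected sum over ordered pairs of distinct Poisson points is the double integral against the intensity~\cite{LastPenrose}. By~\eqref{eq:weights}, the right side has conditional mean at most $3(1+\lambda\ln2)H_J(Y^0)$. Also $\EE[H_J(Y^0)]=1$. Summing over the attempts gives, for the whole protocol,
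\begin{equation}\label{eq:comp}
 \EE\bigl[\Sigma\,;\ \text{a winner exists},\ H_{2J}(Y)\le3\bigr]\le6(1+\lambda).
\end{equation}

\smallskip
\emph{Step 5: The price.}
Let $\Gamma$ be the sum of $\log\rho(Y^1_j)$ over the rounds with a pulse. Whether round $j$ has a pulse is decided before $Y^1_j$ is drawn, so the expected price of the pulses is $\EE[\Gamma]$. We claim that, whenever there is a winner,
\begin{equation}\label{eq:key}
 \Gamma+\log^+s_{2J}(\xi^*,Y)\le\log^+f(u^*).
\end{equation}

If there are no pulses, this follows from $s_{2J}\le s_\tau\le f(u^*)$. Otherwise the pulses occupy rounds $\tau+1,\dots,\tau'$ for some $\tau'$. The winner first became eligible after round $\tau$, so its running maximum at that round equals $\Pi_\tau$. Thus $\Pi_\tau\ge s/f(u^*)$, and
\begin{equation*}
 2^\Gamma=\Pi_{\tau'}/\Pi_\tau\le f(u^*)\,\Pi_{\tau'}/s .
\end{equation*}
Now $\Pi_{\tau'}/s\le1/s_{2J}$, and also $\Pi_{\tau'}/s\le2^\lambda/s_{\tau'-1}<1$. This proves~\eqref{eq:key}.

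The announcements take at most $2+1$ clean queries in expectation. Combining~\eqref{eq:length}, \eqref{eq:comp}, and~\eqref{eq:key} with Jensen's inequality, the expected price is at most
\begin{equation*}
 \int\log^+\!f\,dP+4+\log\bigl(1+6(1+\lambda)\bigr).
\end{equation*}
Since $0.54+4+\log7<7.4$, part (iii) follows from~\eqref{eq:logplus}.

\smallskip
\emph{Step 6: Aborts and the number of queries.}
A winner with $f(u^*)>2^K$ has probability at most $P(f>2^K)$. Every other abort falls under one of four events, each of probability at most $2^{-K-2}$.
\begin{itemize}
\item No attempt has a winner. Use Step~3.
\item The winner has $f(u^*)\le2^K$ and weight zero. It then received pulses in all of the rounds $\tau+1,\dots,\tau+J$, and the values of $\log\rho$ in these rounds sum to less than $K$. Use~\eqref{eq:climb}.
\item $H_{2J}(Y)>3$. By~\eqref{eq:H}, some attempt was atypical.
\item $H_{2J}(Y)\le3$, but $\Sigma$ violates~\eqref{eq:ok}. Use~\eqref{eq:comp} and Markov's inequality.
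\end{itemize}
This proves (ii). Under~\eqref{eq:ok}, the codeword has length $O(K)$. The total number of queries is therefore $O(KJr)=O(K^5)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ach}}

Write $F=F_n(D)$. Choose a policy of cost at most $D$ for which $I_t=I(X_{[t]};U_t\mid U_{[t-1]})$ satisfies $\frac1n\sum_tI_t\le F+\eps/8$. In both parts we build a query scheme that follows this policy until a public abort. After an abort, it makes no further queries and applies a fixed action. Note that $\Lambda\ge\log(n/\eps)\ge1$.

\smallskip
\emph{Part (a).}
The conditional SFRL~\cite[Thm.~14]{Li2025} gives a variable $Z_t$, independent of $(X_{[t]},U_{[t-1]})$, such that $U_t$ is a function of $(X_{[t]},U_{[t-1]},Z_t)$, is discrete given $(U_{[t-1]},Z_t)$, and satisfies
\begin{equation*}
 H(U_t\mid U_{[t-1]},Z_t)\le I_t+\log(I_t+3.4)+1 .
\end{equation*}
As in~\cite{ACK}, applying these functions with independent $Z_t$ reproduces the law of the policy, by induction on $t$.

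Share the $Z_t$, and send $U_t$ by clean queries, using a Shannon code for its law given $(U_{[t-1]},Z_t)$. Abort if the codeword is incomplete after $q=\lceil16\Lambda\rceil$ queries. By concavity, the untruncated codewords have average expected length at most
\begin{equation*}
 F+\log(F+3.4)+2+\eps/4\le4(F+1).
\end{equation*}
Markov's inequality bounds the abort probability by $4n(F+1)/q$. For finite $\mc U$, it is also at most $n|\mc U|2^{1-q}$. It is therefore at most $\eps/4$, and the cost is at most $D+\eps/2$. Lemma~\ref{lem:mux}, with tolerance $\eps/2$, proves (a).

\smallskip
\emph{Part (b).}
In stage $t$, apply Lemma~\ref{lem:sim} with fresh shared randomness, $K=8\Lambda$, and
\begin{equation*}
 Q=P_{U_t\mid U_{[t-1]}},\qquad P=P_{U_t\mid X_{[t]},U_{[t-1]}},
\end{equation*}
both evaluated at the current history. Since $I_t<\infty$, the density $f_t=dP/dQ$ exists almost surely. On standard Borel alphabets it can be chosen jointly measurable, and the candidates can be generated measurably from shared uniform variables.

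By Lemma~\ref{lem:sim}(i) and induction, the law of the state--action history, restricted to the event of no abort so far, is dominated by its law under the policy. The bounds in (ii) and (iii) are nonnegative, so we may average them under the policy. The price of the scheme is then at most $F+\eps/8+\log(1+\lambda)+7.4$. Its abort probability is at most
\begin{equation*}
 \sum_{t=1}^n\PP(f_t>2^K)+n2^{-K},
\end{equation*}
where $f_t$ is evaluated at $U_t$ under the policy.

By~\eqref{eq:logplus} and Markov's inequality, the sum is at most $n(F+1)/K$. For finite $\mc U$, the bound $f_t(u)\le1/Q(u)$ shows that it is also at most $n|\mc U|2^{-K}$. The abort probability is therefore at most $\eps/2$, and the cost is at most $D+\eps/2$.

Apply Lemma~\ref{lem:mux} with $q=O(\Lambda^5)$ and tolerance $\eps/2$. Its condition on $m$ holds for $m\ge\kappa\Lambda^{10}/\eps$. Since $7.4+\eps/8+\eps/2<8$, this proves (b). \hfill$\square$

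\subsection{Proof of Theorem~\ref{thm:dich}}

All upper bounds follow from~\eqref{eq:main-a} and~\eqref{eq:main-b}. For the lower bounds, take $n=1$. A deterministic strategy consists of input rules $a_j(x,y_{[j-1]})$, $j\in[m]$, and an action rule $U=u(\mathbf Y)$. Let $\theta$ be its expected cost and $\bar\sigma=\sum_j\EE[\sigma(A_j)]$ its total slack. By~\eqref{eq:conv}, it suffices to bound $I(X;\mathbf Y)+\bar\sigma$ below by a decreasing affine function of $\theta$, uniformly over deterministic strategies.

\smallskip
\emph{Step 1: The gap is positive.}
Let $X$ be a fair bit with Hamming cost. Let $\mc E$ be the event that, at some channel use, the two values of $X$ prescribe inputs with different rows. Until the first such use, the posterior of $X$ is uniform. Hence $\theta\ge\frac12(1-\PP(\mc E))$ and $I(X;\mathbf Y)\ge\iota\,\PP(\mc E)$. Here $\iota>0$ is the least mutual information of an equiprobable choice between two different rows.

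It follows that $L_1(\frac12-\eta)\ge2\iota\eta$. On the other hand, $F_1(\frac12-\eta)$ is the binary rate-distortion function, which is $O(\eta^2)$. A small $\eta>0$ gives $G_W(F)>0$ and completes (a).

\smallskip
\emph{Step 2: Two samples from the posterior.}
Take the prefix source of Section~\ref{sec:prefix}, with $D=1/(2\ell+2)$. Let $X'$ be a conditionally independent copy of $X$ given $\mathbf Y$. Let $\mc G$ be the event that both $X$ and $X'$ are prefixes of $U$, and put
\begin{equation*}
 \Delta=(|X|-|X'|)\ind_{\mc G}.
\end{equation*}
The law of $\Delta$ is symmetric, and $\PP(\mc G^c)\le2\theta$.

On $\mc G$, the string $X$ is determined by $(\mathbf Y,X',\Delta)$. An integer variable satisfies $H(\Delta)\le\log(1+\EE|\Delta|)+3$, and $\log|\mc X|\le\ell+1$. Hence
\begin{equation*}
 H(X\mid\mathbf Y)=H(X\mid\mathbf Y,X')\le4+\log(1+\EE|\Delta|)+2\theta(\ell+1).
\end{equation*}
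With~\eqref{eq:prefix}, this yields
\begin{equation}\label{eq:lower}
\begin{aligned}
 I(X;\mathbf Y)+\bar\sigma&\ge F_1(D)+\log\ell-4-\theta/D\\
 &\quad+\bar\sigma-\log(1+\EE|\Delta|).
\end{aligned}
\end{equation}
It remains to bound $\EE|\Delta|$. We write $\pi(x)$ for the posterior probability of $x$ given $\mathbf Y$. If $|x|-|x'|=i$, the prior probability of $x$ is $2^{-i}$ times that of $x'$.

\smallskip
\emph{Step 3: Channels without a nested pair.}
Let $w$ be the smallest positive entry of $W$, and put $\alpha=1/(4+4\log(1/w))$. Along the observed outputs, compare the inputs prescribed for $X$ and for $X'$. Let $N_0$ count the uses at which at least one of the two is not tight. Let $N_1$ count the uses at which both are tight and their rows differ.

The pairs $(X,\mathbf Y)$ and $(X',\mathbf Y)$ have the same law, and positive slacks are bounded away from zero. Thus $\EE[N_0]=O(\bar\sigma)$. For $i\ge1$, we split the event $\{\Delta=i\}$ into three cases.

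First, suppose $N_0>\alpha i$. Over all $i$, this case contributes at most $\EE[N_0]/\alpha$ to $\EE[\max\{\Delta,0\}]$.

Second, suppose $N_0\le\alpha i$ and $N_1\le\alpha i$. Both likelihoods are positive, and their ratio is at most $w^{-2\alpha i}\le2^{i/2}$. Hence $\pi(X)\le2^{-i/2}\pi(X')$. Given $\mathbf Y$, each prefix $x'$ of $U$ has at most one extension by $i$ bits that is a prefix of $U$. The conditional probability of this case is therefore at most $2^{-i/2}\sum_{x'}\pi(x')^2\le2^{-i/2}$.

Third, suppose $N_1>\alpha i$. Condition on $X=x$. Then $X'$ must be the string $x'$ obtained by deleting the last $i$ bits of $x$, and $x'$ must have positive likelihood. Consider a use at which $x$ and $x'$ prescribe tight inputs with different rows. Since there is no nested pair, the output is impossible under the input of $x'$ with conditional probability at least $w$. So $x'$ survives more than $\alpha i$ such uses with probability at most $(1-w)^{\alpha i}$.

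By symmetry,
\begin{equation*}
 \EE|\Delta|\le\frac{2\,\EE[N_0]}{\alpha}+2\sum_{i\ge1}i\bigl(2^{-i/2}+(1-w)^{\alpha i}\bigr)=O(1+\bar\sigma).
\end{equation*}
The second line of~\eqref{eq:lower} is therefore bounded below by a constant that depends only on $W$. Averaging over $\Xi$ gives $L_1(D)\ge F_1(D)+\log\ell-O(1)$. The choice $\ell=\lfloor F\rfloor$ proves (b).

\smallskip
\emph{Step 4: The binary symmetric channel.}
Take $\ell=\lfloor\min\{F,1+\lambda_p/2\}\rfloor$. Let $x$ and $x'$ be prefixes of $U$ with positive posterior probabilities and $|x|-|x'|=i\ge1$. Then $i\le\lambda_p/2$.

The log-likelihood ratio of $x$ and $x'$ is an integer multiple of $\lambda_p$, and it is zero if $p=0$. Hence $|\log(\pi(x)/\pi(x'))|\ge i$, which implies
\begin{equation*}
 \pi(x)\pi(x')\le2^{-i}\bigl(\pi(x)^2+\pi(x')^2\bigr).
\end{equation*}
Summing over the pairs gives $\PP(\Delta=i)\le2^{1-i}$, so $\EE|\Delta|\le8$. Averaging~\eqref{eq:lower} over $\Xi$ now yields $G_W(F)\ge\log\ell-5-\log9$. Since $\ell\ge\frac14(1+\min\{F,\lambda_p\})$, this proves (c). \hfill$\square$

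\section{Conclusion}

On a sufficiently fast discrete memoryless link with feedback and delay-tolerant traffic, the throughput displaced by a bounded-cost control loop is determined by directed information up to an additive gap. The worst-case gap is bounded exactly when the channel has a nested pair, and it is $\log F+O(1)$ otherwise. The logarithm in~\eqref{eq:ack} thus depends on the link, and the zero-delay requirement alone does not force it.

Several questions remain open. We do not know the best constant in~\eqref{eq:main-b}, or the least number of channel uses per stage that gives a bounded gap. Our protocol uses every channel output as feedback, and it would be useful to know how little feedback suffices. An extension to unstable plants with unbounded cost would have to control the consequences of rare decoding errors, and so would need to combine these bounds with reliability requirements of the kind studied in~\cite{SahaiMitter}.

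\end{document}
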